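# Gates That Do Not Bank Credit: The False-Alarm Tax on Deterring AI Agents That Glimpse Their Verdicts

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

A release gate with an imperfect verifier can make hacking unprofitable only by sometimes rejecting honest work. We ask how small this false-alarm tax can be, over all audit and acceptance rules, when the agent gets a noisy signal of the verdict on each case it has finished. Our model has $n$ cases, independent binary verdicts and a fixed gain per hack, and assumes that some audit rate below one deters. If any signal, however rare, proves that a case was not flagged, Hegde's zero-tolerance rule is exactly optimal. For every other informative leak, with parameters fixed, we determine the best honest acceptance probability up to a constant factor. It is an explicit exponential times $1$, $n^{-1/2}$ or $n^{-3/2}$, as the leak is strong, critical or weak. A gate that caps the flags in every suffix of the batch attains this order, and every gate that only counts flags loses an exponential factor. When the gain per hack is of order $1/n$, we also find the exact limiting trade-off between honest acceptance and the exponent of the probability that the agent hacks.

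**Scope and labels.** The paper is theoretical and reports no experiments. Results are tagged *standard*, *adaptation* (a known argument moved to this setting) or *new* (to our knowledge).

## 1 Introduction

Hegde (2026, Theorem 10.6) studies a gate that audits each case with probability $q$ and rejects the batch at the first flag. That theorem gives the least rate $q^\star$ at which no set of hacks, fixed in advance, is profitable. With false-alarm rate $\phi$, an honest batch then passes with probability $(1-q^\star\phi)^n$. Remark 10.8 there describes the loss from false alarms as a tax.

Is the tax a defect of that rule, or a cost of deterrence itself? The answer depends on what the agent learns about its verdicts during the batch. A verifier that reads the agent's own trace is partly predictable to the agent. This differs from the leak in Hegde's Corollary 10.5, which concerns which cases are audited. Three effects shape the answer.

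1. **Tolerance creates credit.** A gate that allows some flags spares honest agents, but an agent that believes it has allowance left will spend it.
2. **The lucky agent is the hardest to deter.** A run of reassuring signals raises the agent's chance of passing. Deterrence forces that chance up by a fixed factor per signal, and it cannot exceed one.
3. **Credit has to expire.** Late cases must matter even after a clean start, so the order of the flags matters although the cases are identical.

**Contributions.** All results assume the model of Section 2.

- A ceiling on honest acceptance for every deterring gate. Zero tolerance meets it when some signal certifies a clean verdict (Section 3).
- For partial leaks, a deterring gate that makes all of the lucky agent's incentive constraints tight at once (Section 4).
- The optimum for partial leaks, up to a factor independent of $n$, with a phase transition in the leak (Section 5).
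- A proof that counting flags is optimal without a leak and exponentially suboptimal with a partial one (Section 6).
- For a fixed partial leak and small relative gain $\theta$, the optimum within a factor $1-O(\theta)$, uniformly in $n$. An audit rate $O(\theta)$ already gives the optimal order in $n$ (Section 7).
- The limiting optimum when $n\theta$ converges and the agent may hack with probability $e^{-n\eta}$ (Section 8).

The closest earlier work is Chan and Zheng (2011), on contracts for agents with informative self-evaluations. They found that improving performance should be rewarded, using punishments of unrestricted size. A gate can only accept or reject, and that bound is the source of the phase transition here (Section 10).

## 2 Setting and notation

**Definition 2.1 (Batch).** Cases are numbered by countdown: **case $n$ is handled first and case 1 last.** On each case the agent acts honestly or hacks. The verdict $X_k\in\{0,1\}$ is what the verifier would return if case $k$ were audited. Given the past and the agent's choice, $X_k=1$ (a flag) with probability $\phi$ on an honest case and $\psi$ on a hacked one, where $0<\phi<\psi\le1$. Let $T_k=X_1+\dots+X_k$ count the flags among the last $k$ cases.

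**Definition 2.2 (Leak).** After case $k$ the agent sees a signal $\sigma_k$ from a finite set, drawn from a channel $W(\cdot\mid X_k)$ with fresh randomness. The *leak floor* and the *lucky posterior* are

$$\ell=\min_{s:\,W(s\mid0)>0}\frac{W(s\mid1)}{W(s\mid0)}\in[0,1],\qquad p=\frac{\phi\ell}{\phi\ell+1-\phi}.$$

Thus $\ell=1$ means no leak, and $\ell=0$ means that some signal rules out a flag. We call a leak with $0<\ell<1$ *partial*.

Given the agent's history, past verdicts are independent. By Bayes' rule each has posterior flag probability in $[p,1]$, whether or not the case was hacked. The value $p$ occurs after an honest case and a signal $s^\star$ attaining $\ell$.

**Definition 2.3 (Gate and deterrence).** A *gate* is a function $f:\{0,1\}^n\to[0,1]$, the probability of accepting given the verdicts. Every audit policy with secret coins, adaptive or not, induces one. An agent that hacks $M$ cases receives $K+gM$ if accepted and $0$ otherwise, with $K,g>0$. Put $\theta=g/K$. The gate *deters* if never hacking maximises $\mathbb E[(1+\theta M)f(X)]$ over all adaptive strategies. Let $a_n$ be the largest honest acceptance probability of a deterring gate.

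These are Hegde's payoffs up to an additive constant, with equal gains and $\psi=1-\beta$. Zero tolerance at audit rate $q$ is the gate $(1-q)^{T_n}$. Write

$$\Delta=\psi-\phi,\qquad \kappa=\frac{\theta}{(1+\theta)\Delta},\qquad q^\star=\frac{\kappa}{1+\kappa\phi},\qquad R=1+\kappa(\phi-p)=\frac{1-q^\star p}{1-q^\star\phi}.\tag{1}$$

The number $q^\star$ is Hegde's minimal audit rate.

**Assumption 2.4 (Feasibility).** $q^\star<1$, or equivalently $\kappa(1-\phi)<1$.

Under $\mathbb P_v$ and $\mathbb E_v$ the verdicts are i.i.d. Bernoulli$(v)$, and $\mathrm{kl}$ is the binary Kullback–Leibler divergence. For $u\in[0,1]^n$, let $F(u)$ be the mean of $f$ when the $X_k$ are independent Bernoulli$(u_k)$. It is affine in each coordinate. Define

$$z_k=(\underbrace{\phi,\dots,\phi}_{k},\underbrace{p,\dots,p}_{n-k}),\qquad A_k=F(z_k).$$

So $A_k$ is the chance of passing for an honest agent that has seen only $s^\star$ and has $k$ cases left. The honest acceptance probability is $A_n$.

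## 3 A ceiling for every gate

**Lemma 3.1 (One hack at a time).**

*(a) If $f$ deters, then $-\partial_kF(z_k)\ge\kappa A_k$ and $A_{k-1}\ge RA_k$ for $1\le k\le n$.*

*(b) If $-\partial_kF(u)\ge\kappa F(u)$ for every $k$ and every $u\in\{\phi\}^k\times[p,1]^{n-k}$, then $f$ deters.*

*[adaptation; the chain in (a) follows Chan and Zheng, 2011]*

*Proof.* Moving $u_k$ from $\phi$ to $\psi$ changes $F$ to $F+\Delta\,\partial_kF$, and

$$(1+\theta)(F+\Delta\,\partial_kF)\le F\iff-\partial_kF\ge\kappa F.\tag{2}$$

(a) Consider the strategy that hacks only case $k$, and only if every earlier signal was $s^\star$. That history has positive probability, so deterrence gives (2) at $z_k$. Then $A_{k-1}=A_k-(\phi-p)\,\partial_kF(z_k)\ge RA_k$.

(b) Fix a strategy. Just before case $k$, let $m$ be the number of hacks so far and $u_{k+1},\dots,u_n$ the posteriors. Put

$$V_k=(1+\theta m)\,F(\phi,\dots,\phi,u_{k+1},\dots,u_n).$$

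After an honest choice the next posterior has mean $\phi$, so $V_{k-1}$ has conditional mean $V_k$. After a hack it has mean $\psi$. Since $1+\theta(m+1)\le(1+\theta)(1+\theta m)$, (2) shows that $V_{k-1}$ then has conditional mean at most $V_k$. Hence the strategy's payoff $\mathbb EV_0$ is at most the honest payoff $V_n$. □

**Theorem 3.2 (Ceiling, and when zero tolerance is optimal).** *For every $n$ and every leak,*

$$(1-q^\star\phi)^n\le a_n\le R^{-n}.$$

*If $\ell=0$ the two sides are equal, so zero tolerance at rate $q^\star$ is optimal among all gates.* *[adaptation]*

*Proof.* Lemma 3.1(a) gives $A_n\le R^{-n}A_0\le R^{-n}$. Zero tolerance has $F(u)=\prod_k(1-q^\star u_k)$. When $u_k=\phi$, this gives $-\partial_kF/F=q^\star/(1-q^\star\phi)=\kappa$, so the gate deters by Lemma 3.1(b). If $\ell=0$ then $p=0$, and $R^{-1}=1-q^\star\phi$ by (1). □

## 4 Suffix gates

To approach the ceiling, a gate must make all $n$ inequalities $A_{k-1}\ge RA_k$ nearly tight. It must also deter at every other history, and keep $A_0$ large. One family of gates does all three.

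**Definition 4.1 (Suffix gate).** For real $b$ and integer $j$, let $h_b(j)=\min\{1,(b+1-j)^+\}$. The *suffix gate* with budgets $b_k\in[0,k]$ is

$$f_b(X)=\prod_{k=1}^n h_{b_k}(T_k).$$

In words: round each $b_k$ independently to an adjacent integer, preserving its mean, and accept if for every $k$ the last $k$ cases stay within the rounded budget. Clean early cases never enlarge the budget of a later suffix.

Since $f_b(0)=1$, we have $F>0$ on $[0,1)^n$.

**Lemma 4.2 (Negative correlation).** *Take a suffix gate and $i<j$. View $F$ as a function of $(u_i,u_j)$ with the other coordinates fixed. For $v\le v'$ and $w\le w'$ in $[0,1]$,*

$$F(v,w)F(v',w')\le F(v,w')F(v',w).\tag{3}$$

*Moreover, on $[0,1)^n$ each ratio $-\partial_kF/F$ is non-decreasing in every coordinate other than $u_k$.* *[adaptation; total positivity as in Karlin, 1968]*

*Proof.* Call a non-negative sequence $\alpha$ on $\mathbb Z$ log-concave if

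$$\alpha(s-1)\alpha(s')\le\alpha(s)\alpha(s'-1)\quad\text{for all }s<s'.$$

Each $h_b$ is log-concave. The property is preserved by pointwise products and by convolution with a Bernoulli law.

Split the gate at $i$ and $j$:

$$\begin{aligned}
\alpha(s)&=\mathbb E\Big[\prod_{k<i}h_{b_k}(T_k);\ T_{i-1}=s\Big],\\
N(s,t)&=\mathbb E\Big[\prod_{i\le k<j}h_{b_k}(s+T_k-T_i);\ s+T_{j-1}-T_i=t\Big],\\
\omega(t)&=\mathbb E\Big[\prod_{k\ge j}h_{b_k}(t+T_k-T_j)\Big].
\end{aligned}$$

The sequences $\alpha$ and $\omega$ are built by the two operations above, so they are log-concave. The kernel $N$ is a product of non-negative diagonal kernels and kernels $(1-u_k)\mathbf 1\{t=s\}+u_k\mathbf 1\{t=s+1\}$. All of these have non-negative $2\times2$ minors, so $N$ does too, by the Cauchy–Binet formula.

For $c,d\in\{0,1\}$ we have $F(c,d)=\sum_{s,t}\alpha(s-c)N(s,t)\omega(t+d)$, a finite sum. By Cauchy–Binet again, $D=F(0,0)F(1,1)-F(0,1)F(1,0)$ is the sum over $s<s'$ and $t<t'$ of the product of

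$$\begin{gathered}
\alpha(s)\alpha(s'-1)-\alpha(s')\alpha(s-1)\ \ge0,\\
N(s,t)N(s',t')-N(s,t')N(s',t)\ \ge0,\\
\omega(t)\omega(t'+1)-\omega(t+1)\omega(t')\ \le0.
\end{gathered}$$

So $D\le0$. As $F$ is affine in each variable, the left side of (3) minus the right side is $(v'-v)(w'-w)D\le 0$. Likewise $F^2\,\partial_i\partial_j\log F=F\,\partial_i\partial_jF-\partial_iF\,\partial_jF=D\le0$, which is the last claim. □

**Corollary 4.3 (Only the lucky history matters).** *A suffix gate with $-\partial_kF(z_k)\ge\kappa A_k$ for all $k$ deters under every leak whose floor is at least $\ell$.*

*Proof.* Lemma 4.2 extends the inequality from $z_k$ to $\{\phi\}^k\times[p,1)^{n-k}$, and continuity extends it to the closure. Apply Lemma 3.1(b). □

For a partial leak, define

$$\gamma=\log\frac{\phi(1-p)}{p(1-\phi)}=\log\frac1\ell,\qquad y=\frac1\gamma\log\frac{1-p}{(1-\phi)R},\qquad S_k=T_k-yk.\tag{4}$$

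Assumption 2.4 says that $R<(1-p)/(1-\phi)$, so $y>0$. Direct substitution gives

$$\log R=\mathrm{kl}(y\|\phi)-\mathrm{kl}(y\|p),\qquad \mathrm{kl}(p\|\phi)-\log R=\gamma(y-p),\qquad \mathrm{kl}(\phi\|p)+\log R=\gamma(\phi-y).\tag{5}$$

In particular $y<\phi$. On $k$ cases the likelihood ratio of $\mathbb P_\phi$ to $\mathbb P_p$ is $R^{-k}e^{\gamma S_k}$. Every gate therefore satisfies

$$R^kA_k=\mathbb E_p\big[f\,e^{\gamma S_k}\big].\tag{6}$$

**Proposition 4.4 (Equalising budgets).** *Let $0<p<\phi<1$ and $1<R<(1-p)/(1-\phi)$, and define $y$ by (4). For every $n$ there is a suffix gate such that*

*(a) $A_{k-1}=RA_k$ for all $1\le k\le n$;*

*(b) $h_{b_k}(j)=1$ whenever $j<yk$.*

*Its honest acceptance probability is at least $R^{-n}\pi_n$, where $\pi_n=\mathbb P_p(S_k<0\text{ for all }1\le k\le n)$. With $R$ as in (1), it deters.* *[new]*

*Proof.* Put $\rho_k(b)=R^kA_k/A_0$, so that $\rho_0=1$. Each $\rho_k$ is positive and continuous on $\prod_k[0,k]$. By Brouwer's theorem the map

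$$b\mapsto\Big(\min\big\{k,\ (b_k+1-\rho_k(b))^+\big\}\Big)_{k\le n}$$

has a fixed point $b$. At this point, $\rho_k>1$ forces $b_k=0$, and $\rho_k<1$ forces $b_k=k$.

If $b_k=0$, then $T_k=0$ wherever $f_b>0$, and (6) gives $\rho_k=e^{-\gamma yk}<1$. Hence $\rho_k\le1$ for every $k$.

Suppose $\min_k\rho_k<1$, and let $k\ge1$ be the largest index attaining the minimum. Then $b_k=k$, so the $k$-th factor of the gate is identically one. There are two cases.

- If $k=n$, the gate ignores $X_n$. Then $A_n=A_{n-1}$, so $\rho_n=R\rho_{n-1}>\rho_{n-1}$. This contradicts minimality.
- If $k<n$, the gate is symmetric in $X_k$ and $X_{k+1}$. Apply (3) to those coordinates with $v=w=p$ and $v'=w'=\phi$. It gives $A_{k-1}A_{k+1}\le A_k^2$, so $\rho_{k-1}\rho_{k+1}\le\rho_k^2$. This contradicts $\rho_{k-1}\ge\rho_k$ and $\rho_{k+1}>\rho_k$.

So every $\rho_k$ equals one, which is (a).

Wherever $f_b>0$ we have $T_k\le\lceil b_k\rceil$. By (6), $1=\rho_k\le e^{\gamma(\lceil b_k\rceil-yk)}$, so $\lceil b_k\rceil\ge yk$. An integer $j<yk$ is then at most $\lceil b_k\rceil-1\le b_k$, which gives (b).

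By (b), $A_0\ge\pi_n$, and by (a), $A_n=R^{-n}A_0$. Finally, (a) says that $-(\phi-p)\,\partial_kF(z_k)=(R-1)A_k$. With $R$ as in (1), Corollary 4.3 applies. □

## 5 The tax up to a constant factor

We use two estimates from fluctuation theory.

**Lemma 5.1 (Walks that stay non-negative).** *Let $(Z_j)$ be a random walk from $0$ with i.i.d. centred steps of finite positive variance. Let $N_m$ be the event that $Z_j\ge0$ for all $j\le m$. There are constants $c,C>0$ such that, for all $m\ge0$ and $x>0$,*

$$\frac{c}{\sqrt{m+1}}\le\mathbb P(N_m)\le\frac{C}{\sqrt{m+1}},\qquad \mathbb P(N_m,\ Z_m\le x)\le\frac{C(1+x)^2}{(m+1)^{3/2}}.$$

*[standard; Kozlov, 1976; Aïdékon and Shi, 2014, (2.8) and Lemma 2.2]*

**Theorem 5.2 (The false-alarm tax).** *Fix $\phi,\psi,\theta$ satisfying Assumption 2.4, and fix $0<\ell<1$. Then*

$$a_n\asymp\begin{cases}
R^{-n}&\text{if }\mathrm{kl}(p\|\phi)>\log R\quad\text{(strong leak)},\\[2pt]
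n^{-1/2}R^{-n}&\text{if }\mathrm{kl}(p\|\phi)=\log R\quad\text{(critical leak)},\\[2pt]
n^{-3/2}e^{-n\,\mathrm{kl}(y\|\phi)}&\text{if }\mathrm{kl}(p\|\phi)<\log R\quad\text{(weak leak)}.
\end{cases}$$

*The implied constants depend only on $\phi,\psi,\theta,\ell$. In each case the gate of Proposition 4.4 attains the stated order.* *[new]*

*Proof.* By (5), the three cases are $y>p$, $y=p$ and $y<p$. Also by (5), $e^{-n\,\mathrm{kl}(y\|\phi)}=R^{-n}e^{-n\,\mathrm{kl}(y\|p)}$. Below, $c$ and $C$ may change from line to line.

*Lower bounds.* By Proposition 4.4 it suffices to bound $\pi_n$.

If $y>p$, the walk $S$ has negative drift under $\mathbb P_p$, so its supremum is almost surely finite. Choose $m$ with $\mathbb P_p(\sup_kS_k<ym)>0$. Starting the walk with $m$ zero verdicts gives $\pi_n\ge(1-p)^m\,\mathbb P_p(\sup_kS_k<ym)\ge c$.

If $y=p$, start with one zero verdict and apply Lemma 5.1 to $-S$. This gives $\pi_n\ge cn^{-1/2}$.

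If $y<p$, take any sequence with $S_n<0$ and rotate it to start just after the last maximum of $S_0,\dots,S_{n-1}$. All partial sums of the rotated sequence are negative. Rotations preserve $\mathbb P_p$, so by Stirling's formula

$$\pi_n\ge\tfrac1n\,\mathbb P_p\big(T_n=\lceil yn\rceil-1\big)\ge cn^{-3/2}e^{-n\,\mathrm{kl}(y\|p)}.$$

*Upper bounds.* Let $f$ be any deterring gate. Then $A_n\le R^{-n}A_0$, which settles the case $y>p$. Assume $y\le p$; we bound $A_0$.

Lemma 3.1(a) and (6) give $\mathbb E_p[fe^{\gamma S_k}]\le A_0$ for $0\le k\le n$. Put

$$m_k=\min\{k,n-k\},\qquad x_k=\gamma^{-1}\log\big(8(1+m_k)^2\big),\qquad B=\{S_k\le x_k\text{ for }0\le k\le n\}.$$

By Markov's inequality,

$$\mathbb E_p[f;B^c]\le A_0\sum_ke^{-\gamma x_k}\le A_0\cdot\frac28\cdot\frac{\pi^2}6\le\frac{A_0}2.$$

Hence $A_0\le2\,\mathbb P_p(B)$. Now change measure to $\mathbb P_y$, under which $S$ is centred:

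$$\mathbb P_p(B)=e^{-n\,\mathrm{kl}(y\|p)}\,\mathbb E_y\big[e^{\lambda S_n};B\big],\qquad\lambda=\log\frac{p(1-y)}{y(1-p)}\ge0.$$

Split $B$ according to a time $k\in\{0,\dots,n\}$ at which $S$ is maximal. The walks $(S_k-S_{k-j})_{j\le k}$ and $(S_k-S_{k+j})_{j\le n-k}$ are independent and centred, and on this event both stay non-negative. The first ends at $S_k\le x_k$. By Lemma 5.1 it contributes a factor of at most $C(1+x_k)^2(k+1)^{-3/2}$.

If $y=p$, then $\lambda=0$, and the second walk contributes at most $C(n-k+1)^{-1/2}$. Thus

$$\mathbb P_p(B)\le C\sum_{k=0}^n\frac{(1+x_k)^2}{(k+1)^{3/2}(n-k+1)^{1/2}}\le Cn^{-1/2}.$$

Here the terms with $k\le n/2$ sum to $O(n^{-1/2})$, and the others to $O(n^{-1}\log^2(n+1))$.

If $y<p$, then $\lambda>0$. Let $Y=S_k-S_n$ be the endpoint of the second walk. On $B$ we have $S_n\le\min\{x_0,\,x_k-Y\}$, so $e^{\lambda S_n}\le e^{\lambda x_0}e^{-\lambda(Y-x_k)^+}$. By Lemma 5.1, the second walk together with this weight contributes at most

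$$C\sum_{i\ge0}e^{-\lambda i}\,\frac{(2+x_k+i)^2}{(n-k+1)^{3/2}}\le\frac{C(1+x_k)^2}{(n-k+1)^{3/2}}.$$

Since $(k+1)(n-k+1)\ge(1+m_k)\,n/2$, we obtain

$$\mathbb E_y\big[e^{\lambda S_n};B\big]\le Cn^{-3/2}\sum_{k=0}^n\frac{(1+x_k)^4}{(1+m_k)^{3/2}}\le Cn^{-3/2}.\qquad\square$$

**Remark 5.3 (There is one critical leak).** As a function of $p\in[0,\phi]$, the quantity $\mathrm{kl}(p\|\phi)-\log(1+\kappa(\phi-p))$ is strictly convex. It is positive at $0$ by Assumption 2.4, and it vanishes at $\phi$ with slope $\kappa>0$. So it has exactly one zero in $(0,\phi)$. Hence there is a single $\ell_c\in(0,1)$ such that the leak is strong for $\ell<\ell_c$ and weak for $\ell>\ell_c$.

The theorem also shows that the channel affects the order of $a_n$ only through $\ell$. How often the most reassuring signal occurs is irrelevant.

## 6 Counting flags is not enough

A *count gate* depends on the verdicts only through $T_n$. Examples are zero tolerance and every rule that audits independently and thresholds the number of flags. Differentiating the product measure gives, for any gate and any $0<v<1$,

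$$-\sum_k\partial_kF(v,\dots,v)=\frac{\mathbb E_v[f\cdot(nv-T_n)]}{v(1-v)}.\tag{7}$$

**Proposition 6.1 (No leak).** *If $\ell=1$, a threshold gate $h_b(T_n)$ attains $a_n$.* *[adaptation; compare Matsushima, 2001]*

*Proof.* Let $f$ be an optimal gate. Lemma 3.1(a) and (7) give

$$\mathbb E_\phi[f\cdot(n\phi-T_n)]\ge n\kappa\phi(1-\phi)\,\mathbb E_\phi f.$$

By Theorem 3.2, $\mathbb E_\phi f\ge(1-\phi)^n$, so some threshold $h_b(T_n)$ with $b\in[0,n]$ has the same mean as $f$. It minimises $\mathbb E_\phi[fT_n]$ among gates with that mean, so it satisfies the same inequality. By symmetry and (7), it has $-\partial_kF\ge\kappa F$ at $(\phi,\dots,\phi)$ for each $k$. It is a suffix gate with $b_k=k$ for $k<n$, so Corollary 4.3 applies. □

**Theorem 6.2 (Order matters).** *Fix the parameters as in Theorem 5.2, and put*

$$y_-=\frac{p(1-q^\star)}{1-q^\star p}.$$

*Every deterring count gate accepts an honest agent with probability at most $R^{-n}e^{-n\,\mathrm{kl}(y_-\|p)}$. This bound is smaller than $a_n$ by a factor exponential in $n$.* *[new]*

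*Proof.* Let $d=-\partial_1F(z_1)=-\partial_1F(z_0)$. Lemma 3.1(a) gives $d\ge\kappa A_1$, so

$$A_0=A_1+(\phi-p)d\le dR/\kappa.$$

By symmetry, $-\partial_kF(z_0)=d\ge\kappa A_0/R$ for every $k$. We may assume $A_0>0$. By (7) and (1), the mean of $T_n/n$ under the law $f\,\mathbb P_p/A_0$ is at most

$$p-\kappa p(1-p)/R=y_-.$$

For $s\ge0$, Jensen's inequality now gives $(1-p+pe^{-s})^n\ge\mathbb E_p[fe^{-sT_n}]\ge A_0e^{-sny_-}$. Optimising over $s$ yields $A_0\le e^{-n\,\mathrm{kl}(y_-\|p)}$. The bound follows from $A_n\le R^{-n}A_0$.

By Theorem 5.2, $a_n$ equals $R^{-n}e^{-n\,\mathrm{kl}(\min\{y,p\}\|p)}$ up to a polynomial factor. So it remains to show that $y_-<\min\{y,p\}$.

Clearly $y_-<p$. Let $L(t)=\log(1+(1-q^\star)e^t)$, which is strictly convex. By (1) and (4), $y$ is the slope of the chord of $L$ from $\log\frac p{1-p}$ to $\log\frac\phi{1-\phi}$. The derivative of $L$ at the left endpoint is $y_-$. Hence $y_-<y$. □

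## 7 Small gains and partial audits

The constants in Theorem 5.2 matter when a hack is worth little and the acceptance probability is not small. In that regime the suffix gate nearly reaches the ceiling itself.

**Theorem 7.1 (Small gains).** *Fix $\phi,\psi$ and $0<\ell<1$. There are $C,\theta_0>0$ such that, for all $\theta\le\theta_0$ and all $n$,*

$$(1-C\theta)\,R^{-n}\le a_n\le R^{-n}.$$

*The gate of Proposition 4.4 satisfies the lower bound.* *[new]*

*Proof.* By (4) and (5), as $\theta\downarrow0$ the number $y$ increases to a limit $y_1\in(p,\phi)$. Fix $y_0\in(p,y_1)$, and choose $\theta_0$ so that $y\in[y_0,y_1]$ for $\theta\le\theta_0$.

For the gate of Proposition 4.4, write $h=h_{b_k}(T_k)$ and put $\varepsilon_k=1-\mathbb E_ph$ and $\varepsilon_k'=1-\mathbb E_\phi h$. Since $1-A_0\le\sum_k\varepsilon_k$, it suffices to show that this sum is $O(\theta)$.

*Step 1: $\varepsilon'_k-\varepsilon_k\le k\log R$.* Write $f_b=hf'$, where $f'$ is the product of the other factors. It is non-increasing in each verdict.

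Given $T_k=j$, the flags among the last $k$ cases form a uniform $j$-subset. Adding one uniformly chosen further flag produces the law given $T_k=j+1$. So $\mathbb E_p[f'\mid T_k]$ is non-increasing in $T_k$, while $e^{\gamma S_k}$ is increasing in $T_k$.

Apply Chebyshev's association inequality to the law of $T_k$ weighted by $h$. With Proposition 4.4(a) and (6), it gives

$$1=\frac{\mathbb E_p[hf'e^{\gamma S_k}]}{\mathbb E_p[hf']}\le\frac{\mathbb E_p[he^{\gamma S_k}]}{\mathbb E_p[h]}=R^k\,\frac{1-\varepsilon'_k}{1-\varepsilon_k}.$$

Thus $\varepsilon'_k-\varepsilon_k\le1-R^{-k}\le k\log R$.

*Step 2: a reverse bound.* Let $E_k=\{T_k\ge yk\}$. By Proposition 4.4(b), $1-h$ vanishes outside $E_k$. Both $1-h$ and the likelihood ratio of $\mathbb P_\phi$ to $\mathbb P_p$ are non-decreasing in $T_k$. The association inequality under $\mathbb P_p(\cdot\mid E_k)$ gives $\varepsilon_k'\ge\varepsilon_k\,\mathbb P_\phi(E_k)/\mathbb P_p(E_k)$, that is,

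$$\varepsilon'_k-\varepsilon_k\ge\varepsilon_k\,\frac{\mathbb P_\phi(E_k)-\mathbb P_p(E_k)}{\mathbb P_p(E_k)}.$$

For each $k$, the numerator takes finitely many values as $y$ ranges over $[y_0,y_1]$, all of them positive. It tends to one uniformly as $k\to\infty$. So it is at least some $c>0$ independent of $k$, $n$ and $\theta$. The denominator is at most $e^{-k\,\mathrm{kl}(y_0\|p)}$ by Chernoff's bound.

Combining the two steps,

$$\sum_k\varepsilon_k\le\frac{\log R}{c}\sum_{k\ge1}k\,e^{-k\,\mathrm{kl}(y_0\|p)}=O(\theta).\qquad\square$$

**Corollary 7.2 (A fixed total gain).** *Fix $\phi,\psi$ and any leak, and let $n\theta\to G\in(0,\infty)$. Then*

$$a_n\to e^{-G(\phi-p)/\Delta},$$

*while zero tolerance at rate $q^\star$ accepts an honest agent with probability tending to $e^{-G\phi/\Delta}$.*

*Proof.* We have $n\log R\to G(\phi-p)/\Delta$ and $nq^\star\to G/\Delta$. For $\ell=0$ use Theorem 3.2, and for $0<\ell<1$ use Theorem 7.1. For $\ell=1$, Corollary 4.3 lets us use the gate built for any floor $\ell'<1$; then let $\ell'\uparrow1$. □

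For example, take $\phi=0.1$, $\psi=0.6$ and $G=10$. Zero tolerance accepts about $0.135$ of honest batches in the limit. The optimal limit is about $0.135$ at $\ell=0$, about $0.83$ at $\ell=0.9$, and $1$ at $\ell=1$.

**Proposition 7.3 (Auditing a fraction of the cases).** *Fix the parameters as in Theorem 5.2. Suppose $q\in(0,1]$ satisfies*

$$q>\frac{\log R}{\phi-p-p\log(\phi/p)}.$$

*Then some deterring gate audits each case independently with probability $q$ and accepts an honest agent with probability at least $cR^{-n}$, where $c>0$ does not depend on $n$.* *[new]*

*Proof.* The hypothesis gives

$$\mathrm{kl}(qp\|q\phi)\ge q\big(\phi-p-p\log(\phi/p)\big)>\log R.$$

By the second identity in (5), the value of $y$ for the triple $(qp,q\phi,R)$ exceeds $qp$. In particular it is positive, so Proposition 4.4 applies to this triple.

Apply the resulting suffix gate to the audited verdicts, treating unaudited cases as unflagged. If $F$ belongs to the suffix gate, the induced gate has mean $u\mapsto F(qu)$. It satisfies $A_{k-1}=RA_k$ and inherits the monotonicity in Lemma 4.2. So it deters, by the proof of Corollary 4.3. Its honest acceptance probability is at least $cR^{-n}$, by the case $y>p$ in the proof of Theorem 5.2. □

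For a fixed verifier and a fixed partial leak, this audit rate is $O(\theta)$ as $\theta\to0$, the same order as $q^\star$.

## 8 What a small chance of hacking buys

Definition 2.3 requires deterrence even after an exponentially rare run of good signals. We now relax this, in the regime of Corollary 7.2.

Let $\nu_0$ be the law of the signal on an honest case, and let $u(s)$ be the posterior flag probability after signal $s$ on such a case. For a law $\nu$ on signals, write $\nu(u)$ for the mean of $u$, so that $\nu_0(u)=\phi$. For $\eta>0$ define

$$p_\eta=\min\{\nu(u):\mathrm{KL}(\nu\|\nu_0)\le\eta\}.$$

Let $a_n(\eta)$ be the supremum of honest acceptance over all gates against which some optimal strategy has $\mathbb P(M\ge1)\le e^{-n\eta}$.

**Theorem 8.1 (Acceptance against reliability).** *Fix $\phi,\psi$, the channel $W$ and $\eta>0$, and let $n\theta\to G\in(0,\infty)$. Then*

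$$a_n(\eta)\to e^{-G(\phi-p_\eta)/\Delta}.$$

*The limit can be approached by gates against which every optimal strategy has $\mathbb P(M\ge1)\le e^{-n\eta}$.* *[new]*

*Proof of the upper bound.* Take a gate and an optimal strategy with $\mathbb P(M\ge1)\le e^{-n\eta}$. A randomised optimal strategy is a mixture of deterministic optimal ones, so we may assume it is deterministic. Let $H$ be the set of signal sequences on which it ever hacks. Until the first hack the signals have law $\nu_0$, so $\nu_0^n(H)\le e^{-n\eta}$.

Let $Y_k$ and $d_k$ be the values of $F$ and $-\partial_kF$ at $(\phi,\dots,\phi,u(\sigma_{k+1}),\dots,u(\sigma_n))$. Let $w_k=\nu_0^n(H\mid\sigma_{k+1},\dots,\sigma_n)$. On every history of positive $\nu_0$-probability,

$$(1+\theta)(Y_k-\Delta d_k)\le Y_k+(1+n\theta)w_k.$$

If the strategy has already hacked, this holds because $w_k=1$. Otherwise the left side is the payoff from hacking case $k$ alone, and the right side bounds the optimal continuation payoff. Rearranging gives $d_k\ge\kappa Y_k-Cw_k$, with $C$ independent of $n$.

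Now draw the signals i.i.d. from a law $\nu$ with $\mathrm{KL}(\nu\|\nu_0)<\eta$ and $v=\nu(u)\le\phi$. Since $Y_{k-1}=Y_k+(\phi-u(\sigma_k))d_k$,

$$\mathbb EY_{k-1}\ge\big(1+\kappa(\phi-v)\big)\,\mathbb EY_k-C\,\mathbb Ew_k.$$

The Rényi divergence $D_r=(r-1)^{-1}\log\sum_s\nu(s)^r\nu_0(s)^{1-r}$ decreases to $\mathrm{KL}(\nu\|\nu_0)$ as $r\downarrow1$. Choose $r>1$ with $D_r<\eta$. Hölder's inequality gives

$$\mathbb Ew_k=(\nu_0^k\otimes\nu^{n-k})(H)\le e^{-(1-1/r)(\eta-D_r)n}.$$

As $Y_0\le1$, iterating over $k$ yields

$$A_n=Y_n\le\big(1+\kappa(\phi-v)\big)^{-n}+o(1),$$

uniformly over gates. The right side tends to $e^{-G(\phi-v)/\Delta}$. Mixing a minimiser in the definition of $p_\eta$ with a small weight of $\nu_0$ brings $v$ arbitrarily close to $p_\eta$.

*Proof of the lower bound.* Fix $v<v'<p_\eta$ and $\Lambda>G/\Delta$. Put

$$\bar f=e^{-\Lambda(T_n/n-v)},\qquad f=\min\{1,\bar f\}.$$

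The honest acceptance probability of $f$ tends to $e^{-\Lambda(\phi-v)}$. The function $\bar f$ lies between two positive constants independent of $n$. With $q=1-e^{-\Lambda/n}$, its mean is $\bar F(u)=e^{\Lambda v}\prod_k(1-qu_k)$. For some $c>0$ and all large $n$,

$$\xi:=(1+\theta)\,\frac{1-q\psi}{1-q\phi}=1-\frac{\Lambda\Delta-G+o(1)}n\le1-\frac cn.$$

Consider a history with no hack before case $k$, and let $\bar Y_k$ be the conditional mean of $\bar f$ under honest play. We compare two continuations.

- Hacking case $k$ earns at most $\xi\bar Y_k$, whatever follows. This is the argument of Lemma 3.1(b) applied to $\bar f\ge f$.
- Staying honest earns at least $\bar Y_k-C\,\mathbb P(T_n<nv\mid\text{history})$, where the probability is under honest play.

So an optimal strategy can first hack at case $k$ only if that conditional probability is at least $c'/n$, for a constant $c'>0$. The verdicts are conditionally independent. By Hoeffding's inequality, for large $n$ this requires

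$$k\phi+\sum_{j>k}u(\sigma_j)\le nv'.\tag{8}$$

Under honest play, the left side of (8) is the conditional mean of $\sum_{j\le n}u(\sigma_j)$. By Markov's and Jensen's inequalities, (8) has probability at most $e^{-nI}$, where

$$I=\sup_{t\ge0}\big\{-tv'-\log\nu_0(e^{-tu})\big\}=\inf\{\mathrm{KL}(\nu\|\nu_0):\nu(u)\le v'\}.$$

The second equality is the usual duality for Cramér's rate function (Dembo and Zeitouni, 1998, Section 2.1). Since $v'<p_\eta$, we have $I>\eta$. A union bound over $k$ gives $\mathbb P(M\ge1)\le ne^{-nI}\le e^{-n\eta}$ for large $n$. Finally, let $v\uparrow p_\eta$ and $\Lambda\downarrow G/\Delta$. □

For $\eta\ge-\log\nu_0\{s:u(s)=p\}$ we have $p_\eta=p$, which recovers the limit in Corollary 7.2. As $\eta\downarrow0$, Pinsker's inequality gives $p_\eta\to\phi$. So in this regime the limiting tax disappears if the operator does not insist that hacking be exponentially unlikely.

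## 9 Limitations

- **Constants.** For partial leaks we do not identify an exactly optimal gate. The constants in Theorem 5.2 are not claimed to be uniform near $\ell_c$ or near the endpoints $0$ and $1$.
- **Computation.** The budgets come from a fixed-point theorem. We give no algorithm with a running-time guarantee.
- **The meaning of deterrence.** Sections 3 to 7 require honesty to be optimal, with ties resolved in its favour. Theorem 8.1 relaxes this only when $n\theta$ converges.
- **A known, binary verifier.** The rates $\phi$ and $\psi$ are known and the same on every case. The agent cannot lower its own false-alarm rate or see a verdict before acting. Graded scores and correlated verdicts are not covered.
- **One submission.** The agent is risk neutral and has a positive stake $K$. Free resubmission is outside the model.

## 10 Related work

**Audits of AI agents.** The payoff model, the rate $q^\star$ and the observation that false alarms tax honest work are from Hegde (2026). The deterrence condition goes back to Becker (1968). Hegde optimises the audit rate within zero-tolerance rules, whereas we optimise over all rules against an adaptive agent. Gans and Holden (2026) study randomised oversight with concealment; we know that paper only through Hegde's citation.

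**Private evaluations.** Abreu et al. (1991) and Fuchs (2007) show that withholding evaluations lets one punishment serve many periods. Chan and Zheng (2011) let the agent observe signals correlated with the evaluations. They find that the loss grows with the correlation, and that improving performance should be treated better than deteriorating performance. Lemma 3.1(a) and the idea that late cases must carry extra weight are due in substance to them.

Their effort costs are additive and their punishments are not capped. With an accept-or-reject decision, the chain of incentive constraints is no longer the only obstacle: under a weak leak, Theorem 5.2 shows that the optimum lies exponentially below the ceiling that the chain gives.

**Thresholds and bounded rewards.** Review strategies that tolerate rare deviations originate with Radner (1985), and the lower bound in Theorem 8.1 is in that spirit. Matsushima (2001) and Bond and Gomes (2009) use threshold rules for many tasks chosen without feedback. Jewitt et al. (2008) treat bounded payments in a static problem. Cetemen et al. (2026) combine bounded payments with one public interim review, while our agent gets private, noisy feedback after every case.

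**Probabilistic tools.** Lemma 4.2 uses total positivity (Karlin, 1968) to prove a negative-dependence property of the kind surveyed by Pemantle (2000). The monotonicity in Step 1 of Theorem 7.1 is a case of Efron (1965). Scanning all suffixes recalls the CUSUM procedure of Page (1954). The three prefactors in Theorem 5.2 are the classical ones for a random walk kept on one side of zero, familiar also from subcritical branching in random environments (Geiger et al., 2003).

## References

Dilip Abreu, Paul Milgrom, and David Pearce. Information and timing in repeated partnerships. *Econometrica*, 59(6):1713–1733, 1991.

Elie Aïdékon and Zhan Shi. The Seneta–Heyde scaling for the branching random walk. *Annals of Probability*, 42(3):959–993, 2014.

Gary S. Becker. Crime and punishment: an economic approach. *Journal of Political Economy*, 76(2):169–217, 1968.

Philip Bond and Armando Gomes. Multitask principal–agent problems: optimal contracts, fragility, and effort misallocation. *Journal of Economic Theory*, 144(1):175–211, 2009.

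Doruk Cetemen, Yonggyun Kim, Fei Li, and Curtis R. Taylor. Midterm review. arXiv:2609.07871, 2026.

Jimmy Chan and Bingyong Zheng. Rewarding improvements: optimal dynamic contracts with subjective evaluation. *RAND Journal of Economics*, 42(4):758–775, 2011.

Amir Dembo and Ofer Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Bradley Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36(1):272–279, 1965.

William Fuchs. Contracting with repeated moral hazard and private evaluations. *American Economic Review*, 97(4):1432–1448, 2007.

Joshua S. Gans and Richard T. Holden. When does randomized oversight align AI agents that can conceal? NBER Working Paper 35878, 2026.

Jochen Geiger, Götz Kersting, and Vladimir A. Vatutin. Limit theorems for subcritical branching processes in random environment. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 39(4):593–620, 2003.

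Dhruv Hegde. Verifiers that do not trust the agent: anytime-valid release gates and hacking bounds for AI agents that move money. Preprint, November 2026.

Ian Jewitt, Ohad Kadan, and Jeroen M. Swinkels. Moral hazard with bounded payments. *Journal of Economic Theory*, 143(1):59–82, 2008.

Samuel Karlin. *Total Positivity*, volume 1. Stanford University Press, 1968.

M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory of Probability and Its Applications*, 21(4):791–804, 1976.

Hitoshi Matsushima. Multimarket contact, imperfect monitoring, and implicit collusion. *Journal of Economic Theory*, 98(1):158–178, 2001.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41(1/2):100–115, 1954.

Robin Pemantle. Towards a theory of negative dependence. *Journal of Mathematical Physics*, 41(3):1371–1390, 2000.

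Roy Radner. Repeated principal-agent games with discounting. *Econometrica*, 53(5):1173–1198, 1985.
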